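\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\Tab}{{\cal T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{The Sampling Rate of SQL Queries and\\ Instance-Optimal Cardinality Estimation Through Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one sample per table is nearly optimal for estimating the cardinalities of all select-join queries. The sampling rule hashes the key values of a row and keeps the row when the product of the hashes is small. It looks neither at other rows nor at the workload. Nevertheless, on \emph{every} database and \emph{every} query of bounded size, its expected relative error is within $\eps$ of the error of the best oblivious sampling scheme and unbiased weighting designed for that database and that query. Our sample is larger by a factor polynomial in $1/\eps$ and in the logarithm of the inverse sampling rate, and a polylogarithmic factor is unavoidable. Optimality results of this kind were known for joins on a common column and for triangles. The main theoretical contribution is a linear condition on the degrees of an output tuple that decides whether sampling at given rates can find it. The same condition limits arbitrary per-table synopses that support predicates supplied at query time. For outputs no larger than the tables, this determines the optimal synopsis size, up to polylogarithmic factors, for every join shape and every set of degree bounds.
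\end{abstract}

\section{Introduction}\label{sec:intro}
A query optimizer needs the cardinalities of many joins, under predicates that it learns only when a query arrives. An attractive way to supply them is to store one small sample of each table and to run every query on these samples. Riondato, Akdere, \c{C}etintemel, Zdonik, and Upfal~\cite{RACZU} put this approach on a rigorous basis. They bounded the VC-dimension of select-join queries and deduced that a single sample is accurate for all queries of bounded complexity.

Their guarantee is additive: the error is a small fraction of the size of the Cartesian product of the tables. An equality join is usually far smaller than that. For the tables in their experiments it has selectivity about $5\cdot10^{-6}$, while the guaranteed error is $0.05$. The experiments therefore measure relative error, and they show that a second estimator, which the analysis does not cover, does very well on small samples. This leaves the basic question open. If the goal is small relative error, how should the tables be sampled, and can one sample still serve all queries?

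There is reason to expect a negative answer to the second part. Samples of different tables must be coordinated if their rows are to join, and the right coordination depends on the columns that are joined. It also depends on the skew of the output, which a selection predicate can change completely. Even two parts of the same output may call for different schemes.

We prove that the answer is positive. Fix a sampling rate for each table, and call the vector of rates $q$. For a query with output $J$, let $\OPT_q(J)$ be the least expected error of any oblivious sampling scheme with these rates, followed by any nonnegative unbiased weighting of the output tuples that survive. ``Oblivious'' means only that the scheme treats key values as interchangeable labels. Both the scheme and the weights may be designed with full knowledge of the database and the query. We give one sampling rule, which knows neither, and an estimator $Z$ such that
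\[
\E\bigl|Z-|J|\bigr|\le \OPT_q(J)+\eps|J|
\]
for every database and every query of bounded size (Thm.~\ref{thm:main}). Cyclic joins, self-joins, and arbitrary predicates are allowed. The rule multiplies the rates by a polynomial in $1/\eps$ and $\log(1/\min q)$. With a further factor $O(d\log N)$, where $N$ bounds the table sizes, a bound of the same form holds simultaneously for all queries in a class of VC-dimension $d$.

The proof has two parts. First we show that, up to a constant factor in the rates, every way of coordinating the samples reduces to hashing single attributes. The reason is that the information available in the output is submodular, the information that a scheme needs is supermodular, and an additive function fits between the two. Different output tuples need different additive functions, and our sample contains the rows selected by all of them. Second, we show how to count each tuple once, using a function suited to it, although the sample reveals the degrees of the tuple only partially.

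We then compare the sample with synopses that need not be samples at all. A synopsis of a table that must support arbitrary predicates can be converted into a sampling scheme, so the same lower bound applies to it (Thm.~\ref{thm:synopsis}). This yields a formula for the optimal synopsis size under degree bounds (Thm.~\ref{thm:profile}).

\paragraph{Outline.} Sect.~\ref{sec:related} discusses earlier work, and Sect.~\ref{sec:prelim} gives the definitions and tools. The lower bound for sampling is in Sect.~\ref{sec:rate}. In Sect.~\ref{sec:estimate} we construct the sample and the estimator and prove the main theorem. Sect.~\ref{sec:synopses} treats general synopses.

\section{Related Work}\label{sec:related}
Chaudhuri et al.~\cite{CMN} exposed the difficulty of obtaining a sample of a join from samples of its inputs. Join synopses~\cite{AGPR} avoid it by sampling joins that are fixed in advance. Linear sketches~\cite{AGMS,DGGR,HNGN} summarize each table separately, but in their basic form they need the join columns and the predicates when they are built. Liu and Wang~\cite{LW} proved worst-case lower bounds for approximate query processing with joins.

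Coordination through a hash of the join key appears in end-biased sampling~\cite{EN}, correlated sampling~\cite{VMZC}, and two-level sampling~\cite{CY}. Huang et al.~\cite{HYPM} asked which offline sampling scheme is best. They optimized a combination of stratified, hash-based, and Bernoulli sampling and compared its variance with a lower bound from set intersection. Their results cover two tables, or several tables joined on the same columns, and their optimal parameters depend on the key frequencies. Hashing each attribute at its own rate is also the basis of one-round parallel join algorithms~\cite{AU,BKS}.

The closest work is that of Kallaugher and Price~\cite{KP} on counting triangles. They sample at logarithmically many scales and use estimated degrees to assign each triangle to a scale. They prove that this is optimal on every graph, up to logarithmic factors and a constant factor in the accuracy, among nonadaptive sampling algorithms whose answer depends only on the sampled triangles. Our estimator follows their plan of combining scales through estimated degrees. Their extension to larger patterns corrects only for heavy single vertices and is not shown to be optimal. We treat every hypergraph and skew on every set of attributes, and our sample does not depend on the pattern.

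For triangles, the bound of~\cite{KP} is matched for linear sketches by~\cite{BOV,KP,KKP}, while insertion-only streaming algorithms can do better~\cite{JK}. Kallaugher, Kapralov, and Price~\cite{KKP} determined the sketching complexity of counting any connected graph in inputs of bounded degree, and gave bounds for hypergraphs that do not always match. Our Thm.~\ref{thm:profile} allows arbitrary hypergraphs and degree bounds. Its lower bound uses predicates supplied at query time, which theirs do not need.

We borrow several other tools. Geometric hash levels come from Flajolet and Martin~\cite{FM}, and counting an object at one canonical occurrence comes from Karp and Luby~\cite{KL}. Sect.~\ref{sec:synopses} uses the density-restoring partition of G\"o\"os, Pitassi, and Watson~\cite{GPW} and a parity construction like the one in~\cite{KKP}. To our knowledge, the reduction of all oblivious schemes to attribute hashing and the existence of a universally near-optimal sample are new.

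\section{Preliminaries}\label{sec:prelim}
Logarithms are in base 2, $y_+=\max\{y,0\}$, and $\|\cdot\|$ is the maximum norm. For a vector $x\in\mathbb{R}^V$ and $B\subseteq V$ we write $x(B)=\sum_{v\in B}x_v$.

Each table has one or more \emph{key columns}. They include all columns that may be used in equality joins, and together they identify the row (a row identifier can be added for this purpose). The other columns form the \emph{payload}.

\begin{defn}
A \emph{query} consists of a shape and a filter. The \emph{shape} has a set $V$ of variables and a family $E$ of \emph{atoms}. An atom is an occurrence of a table whose key columns are labelled by distinct variables, and each variable occurs in some atom. We identify an atom $e$ with its set of variables. The \emph{filter} is any Boolean condition on a choice of one row for each atom. The query has \emph{size at most} $n$ if $|V|,|E|\le n$.
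\end{defn}

We fix $n\ge2$ throughout, and all queries have size at most $n$. Let $G_v$ be the finite domain of $v$, let $G_B=\prod_{v\in B}G_v$, and let $G=G_V$. The restriction of $t\in G$ to $B$ is $t_B$. The \emph{output} $J\subseteq G$ consists of the tuples $t$ such that each $t_e$ is the key of a row of the table of $e$, and these rows satisfy the filter. Selections and inequality joins are special filters.

\begin{defn}
For $t\in J$ and $B\subseteq V$, the \emph{degree} of $t$ on $B$ is $\deg_B(t)=|\{t'\in J: t'_B=t_B\}|$. We put
\[
f_t(B)=\log\frac{|J|}{\deg_B(t)}.
\]
\end{defn}
The function $f_t$ is nondecreasing and $f_t(\emptyset)=0$.

\begin{defn}
A \emph{sampling scheme} with \emph{rates} $q=(q_e)_{e\in E}$ is a family of jointly distributed random sets $W_e\subseteq G_e$ with $\E|W_e|\le q_e|G_e|$. For the atom $e$ it keeps the rows whose keys lie in $W_e$. A tuple $t$ \emph{survives} if $t_e\in W_e$ for all $e$. The scheme is \emph{oblivious} if its law is unchanged when the domains $G_v$ are permuted.
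\end{defn}

\begin{defn}
A \emph{weighting estimator} is a sum $Z'=\sum_{t\in J}Z'_t$ of random variables such that $Z'_t\ge0$, $\E Z'_t=1$, and $Z'_t=0$ unless $t$ survives. We let $\OPT_q(J)$ be the infimum of $\E\bigl|Z'-|J|\bigr|$ over all oblivious schemes with rates $q$ and all weighting estimators.
\end{defn}

Any rule that applies independent ideal hash functions to sets of variables, and combines the results in any way, is oblivious. This includes Bernoulli sampling, correlated sampling, random colorings, and their hybrids. When the rows carry identifiers, both estimators of~\cite{RACZU} are weighting estimators for oblivious schemes. Rates that depend on the data are treated in Corol.~\ref{cor:strata}.

\subsection{Submodular Functions}
A function $u:2^V\to\mathbb{R}$ is \emph{submodular} if $u(A)+u(B)\ge u(A\cup B)+u(A\cap B)$ for all $A,B$. It is \emph{supermodular} if $-u$ is submodular. We use two classical results.

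\begin{thm}[Frank~\cite{Frank}]\label{thm:frank}
Let $g$ be supermodular and $u$ submodular, with $g\le u$ and $g(\emptyset)=u(\emptyset)=0$. There is $x\in\mathbb{R}^V$ with $g(B)\le x(B)\le u(B)$ for all $B\subseteq V$.
\end{thm}

\begin{thm}[Edmonds~\cite{Edmonds}]\label{thm:edmonds}
Let $u$ be submodular on $V=\{1,\dots,m\}$ with $u(\emptyset)=0$. The \emph{base polytope} $\{x: x(V)=u(V),\ x(B)\le u(B)\text{ for all }B\}$ is nonempty and compact. If $c_1\ge\dots\ge c_m\ge c_{m+1}=0$, the maximum of $\sum_ic_ix_i$ over it is $\sum_i(c_i-c_{i+1})\,u(\{1,\dots,i\})$.
\end{thm}

Entropy is submodular. We need the following pointwise version of this fact. Let $\phi(B)=|B|\,(|V|-|B|)$.

\begin{lemma}\label{lem:sub}
Let $\xi$ be a random element of $G$, and let $p(z_B)=\Pr[\xi_B=z_B]$. For $\lambda>0$, with probability at least $1-4^n2^{-\lambda}$ the function $B\mapsto-\log p(\xi_B)+\lambda\phi(B)$ is submodular.
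\end{lemma}
\begin{proof}
For any $A$ and $B$,
\[
\E\,\frac{p(\xi_A)\,p(\xi_B)}{p(\xi_{A\cup B})\,p(\xi_{A\cap B})}
\le\sum_{z\in G_{A\cup B}:\;p(z_{A\cap B})>0}\frac{p(z_A)\,p(z_B)}{p(z_{A\cap B})}=1 .
\]
By Markov's inequality, with the stated probability no submodular inequality for $-\log p(\xi_B)$ fails by more than $\lambda$. The inequality is an identity when $A$ and $B$ are nested. Otherwise $\phi(A)+\phi(B)-\phi(A\cup B)-\phi(A\cap B)=2|A\setminus B|\,|B\setminus A|\ge2$.
\end{proof}

\section{The Sampling Rate of a Query}\label{sec:rate}
In this section we identify the output tuples that attribute hashing can find, and we show that no oblivious scheme finds the others.

\subsection{Visible Tuples}
Suppose that each value of each variable $v$ is selected independently with probability $2^{-x_v}$, and that a row is kept when all its key values are selected. The atom $e$ is then sampled at rate $2^{-x(e)}$. At most $2^{f_t(B)}$ assignments to $B$ have degree as large as that of $t$. For one of them to be selected we need $x(B)$ not to exceed $f_t(B)$ by much.

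\begin{defn}\label{def:visible}
Let $q$ be a vector of positive numbers. A tuple $t\in J$ is \emph{$q$-visible} in $J$ if there is $x\in\mathbb{R}_{\ge0}^V$ such that
\[
x(e)\ge\log(1/q_e)\ \text{ for all } e\in E,\qquad x(B)\le f_t(B)\ \text{ for all } B\subseteq V .
\]
The other tuples are \emph{hidden}, and they form the set $H_q(J)$.
\end{defn}

For example, take the triangle query with a common rate $q$ and $T$ output tuples. If the tuples are disjoint, they are visible exactly when $q\ge T^{-2/3}$, using $x=(\frac13,\frac13,\frac13)\log T$. If they share their first value and are otherwise disjoint, the threshold is $T^{-1/2}$, using $x=(0,\frac12,\frac12)\log T$. One output can contain tuples of both kinds.

\begin{lemma}\label{lem:round}
Let $\kappa\ge0$ and $x\in\mathbb{R}^V$. If $x(e)\ge\log(1/q_e)$ for all $e$ and $x(B)\le f_t(B)+\kappa|B|$ for all $B$, then $t$ is $2^{n\kappa}q$-visible.
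\end{lemma}
\begin{proof}
Put $x'_v=(x_v-\kappa)_+$. Then $x'(e)\ge x(e)-n\kappa$. For any $B$, let $B'=\{v\in B:x'_v>0\}$. We have $x'(B)=x(B')-\kappa|B'|\le f_t(B')\le f_t(B)$.
\end{proof}

\subsection{General Sampling Schemes}
A \emph{renaming} $\sigma$ is a family of permutations $\sigma_v$ of the domains $G_v$, applied coordinatewise. A random renaming is \emph{mixing} for $J$ if $\Pr[\sigma(t)=y]\le2/|G|$ for all $t\in J$ and $y\in G$. Independent uniform permutations are mixing. So are uniform translations, when the domains are groups.

\begin{thm}\label{thm:hidden}
Let $0<\beta<1$ and $C_\beta=(4^{n+1}/\beta)^{3n^2}$. Take any sampling scheme with rates $q$ and an independent mixing renaming $\sigma$. The probability that $\sigma(t)$ survives for some $t\in H_{C_\beta q}(J)$ is at most $\beta$.
\end{thm}

Note that $C_\beta$ depends neither on the data nor on the rates, and that the theorem excludes even one hidden survivor.

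\begin{proof}
Let $H=H_{C_\beta q}(J)$, $\eta=\beta/4^{n+1}$, and $\lambda=\log(1/\eta)$. Suppose that the probability exceeds $\beta$. By Markov's inequality, except with probability $n\eta\le\beta/2$ we have $|W_e|\le q_e|G_e|/\eta$ for all $e$. We can therefore fix sets $W_e$ of such sizes for which the event
\[
\mathcal{E}=\{\sigma(t)\text{ survives for some }t\in H\}
\]
has probability $\alpha>\beta/2$. From now on we condition on $\mathcal{E}$. Let $t$ be the first tuple of $H$, in a fixed order, whose image survives, and let $y=\sigma(t)$. Let $\mu$ and $\nu$ denote the laws of $t$ and $y$, and also their marginals. Define the random set functions
\[
u(B)=-\log\mu(t_B),\qquad g(B)=\log\bigl(|G_B|\,\nu(y_B)\bigr).
\]
We compare them with each other, with $f_t$, and with the rates.

\emph{(a)} The event $\{t_B=z,\ y_B=z'\}$ implies that $\sigma$ maps $z$ to $z'$. Since $\sigma$ is mixing, its conditional probability is at most $2/(\alpha|G_B|)$. Hence
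\[
\E\,2^{g(B)-u(B)}\le\sum_{z,z'}\frac{2}{\alpha}\,\mu(z)\,\nu(z')=\frac2\alpha\le\frac1\eta .
\]

\emph{(b)} The degrees of the different assignments to $B$ sum to $|J|$, so
\[
\E\,2^{u(B)-f_t(B)}=\E\,\frac{\deg_B(t)}{|J|\,\mu(t_B)}\le1 .
\]

\emph{(c)} We always have $y_e\in W_e$, so $\E\,2^{-g(e)}\le|W_e|/|G_e|\le q_e/\eta$.

By Markov's inequality, each of the inequalities
\[
g(B)\le u(B)+2\lambda,\qquad u(B)\le f_t(B)+\lambda,\qquad g(e)\ge\log(1/q_e)-2\lambda
\]
fails with probability at most $\eta$. Now apply Lemma~\ref{lem:sub} to $t$ and to $y$. The functions $|B|$ and $\log|G_B|$ are additive, so except with probability $2\cdot4^n\eta$,
\[
\tilde u(B)=u(B)+\lambda\phi(B)+2\lambda|B|\ \text{ is submodular, and }\ \tilde g(B)=g(B)-\lambda\phi(B)\ \text{ is supermodular}.
\]
Since $(2\cdot4^n+2\cdot2^n+n)\eta<1$, some outcome has all these properties. Fix it.

Both $\tilde g$ and $\tilde u$ vanish at $\emptyset$, and $\tilde g\le\tilde u$. Thm.~\ref{thm:frank} gives a vector $x$ between them. For nonempty $B$ we have $1+\phi(B)\le n|B|$, and therefore
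\[
x(B)\le f_t(B)+(n+2)\lambda|B|,\qquad x(e)\ge\log(1/q_e)-(2+n^2/4)\lambda .
\]
As $2+n^2/4+n(n+2)\le3n^2$, Lemma~\ref{lem:round} shows that $t$ is $2^{3n^2\lambda}q$-visible. But $2^{3n^2\lambda}=C_\beta$ and $t\in H$, a contradiction.
\end{proof}

\begin{corol}\label{cor:opt}
$\OPT_q(J)\ge2|H_{C_\beta q}(J)|-2\beta|J|$.
\end{corol}
\begin{proof}
Let $H=H_{C_\beta q}(J)$. A uniform renaming does not change the law of an oblivious scheme. By Thm.~\ref{thm:hidden}, the event $\mathcal{F}$ that no tuple of $H$ survives has probability at least $1-\beta$. On $\mathcal{F}$, a weighting estimator $Z'$ equals $Y=\sum_{t\notin H}Z'_t$, which is nonnegative and has mean $|J|-|H|$. Since $\E Z'=|J|$,
\[
\tfrac12\,\E\bigl|Z'-|J|\bigr|=\E(|J|-Z')_+\ge\E\bigl[(|J|-Y)\mathbf{1}_{\mathcal{F}}\bigr]\ge(1-\beta)|J|-\E Y=|H|-\beta|J| .\qedhere
\]
\end{proof}

Suppose that all variables share one domain with at least $n^2$ elements, and that each output tuple has distinct values, as in subgraph counting. A single uniform permutation, applied to all variables, is then mixing. In this case the corollary also covers schemes that use the same hash function for different variables.

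\section{Estimating Query Cardinality}\label{sec:estimate}
We now build a sample from which the visible tuples of any query can be counted.

\subsection{The general scheme}
A \emph{level function} assigns to each value $z$ a random integer $h(z)\ge0$ with $\Pr[h(z)\ge k]=2^{-k}$ for $k\ge0$. The levels of different values need only be pairwise independent. We draw $2n$ independent level functions $h_1,\dots,h_{2n}$, shared by all tables and columns. We keep a row when the levels of its key values have a large sum. Equivalently, the product of the hashes $2^{-h(z)}$ is small.

Such a sample contains the rows selected by attribute hashing for every vector $x$ that meets the rate constraints. If we knew a vector $x^t$ witnessing the visibility of each tuple $t$, the following lemma would provide an estimator. For $k\in\mathbb{N}$ and $x\in\mathbb{N}^V$, with the variables numbered $1,\dots,|V|$, let
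\[
I_k(t,x)=\prod_{v}2^{(x_v-k)_+}\,\mathbf{1}[h_v(t_v)\ge x_v-k].
\]

\begin{lemma}\label{lem:var}
Let $S$ be a set of tuples over at most $n$ variables, and fix a nonnegative integer vector $x^t$ for each $t\in S$. Suppose that $2^{x^t(B)}\,|\{t'\in S:t'_B=t_B\}|\le\Lambda$ for all $t\in S$ and all nonempty $B$. Then $\sum_{t\in S}I_k(t,x^t)$ has mean $|S|$ and variance at most $2^{n-k}\Lambda|S|$.
\end{lemma}
\begin{proof}
Each term has mean 1. If $t$ and $t'$ agree exactly on $B$, the covariance of their terms is at most $2^{\sum_{v\in B}(x^t_v-k)_+}-1$. This is zero unless some $v\in B$ has $x^t_v>k$, and in that case it is at most $2^{x^t(B)-k}$. Sum over $t'$, then over nonempty $B$, then over $t$.
\end{proof}

We do not know the vectors $x^t$. Moreover, when $t$ is found through one vector $x$, the sample may say nothing about whether a distant vector would also have suited $t$. We need a way to choose one vector per tuple that can be checked locally. Consider
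\[
\Phi_t(x)=\max_{B\subseteq V}\bigl(x(B)+\log\deg_B(t)\bigr).
\]
The degree constraints in Def.~\ref{def:visible} say that $\Phi_t(x)\le\log|J|$. We will see that $\Phi_t$ can be estimated near $x$, even though individual degrees need not be. Since $\Phi_t$ is convex, local information is enough to recognize a minimizer. A small linear perturbation makes the minimizer unique and stable under the estimation error.

\subsection{Building and using the sample}
The inputs are an accuracy $0<\eps<1/2$, an integer $\ell\ge1$, and a rate $q_\Tab\in[2^{-\ell},1]$ for each table $\Tab$. Let $\ell_\Tab=\lfloor\log(1/q_\Tab)\rfloor$. An atom $e$ inherits $q_e$ and $\ell_e$ from its table. Set
\begin{align*}
\theta&=1/(2\cdot n!+1), & \gamma&=\theta^{n+1}, & M&=(\ell+1)^n,\\
\eta&=\eps/(2^{n+4}M^2), & a&=\lceil\log(2^{n+2}/\eta^2)\rceil, & \tau&=(n+1)a,\\
\rho&=2\lceil(2\tau+n+2)/\gamma\rceil, & b&=n+n\rho+\lceil2\log(2/\eps)\rceil .
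\end{align*}
Then $a+\rho\le b=O_n(\log(\ell/\eps))$. Alg.~\ref{alg:sample} builds the sample. The decision on a row depends on that row alone, so insertions and deletions are handled one row at a time.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{each row of $\Tab$, with key values $z_1,\dots,z_r$}{
\lIf{$h_{j_1}(z_1)+\dots+h_{j_r}(z_r)\ge\ell_\Tab-nb$ for some distinct $j_1,\dots,j_r\in\{1,\dots,2n\}$}{keep the row}
}
\caption{$\mathtt{SampleTable}(\Tab)$}\label{alg:sample}
\end{algorithm}

\begin{lemma}\label{lem:size}
A row of a table $\Tab$ with $r\le n$ key columns is kept with probability at most $q_\Tab\,(\ell/\eps)^{O_n(1)}$.
\end{lemma}
\begin{proof}
Let $k=(\ell_\Tab-nb)_+$. If $r$ independent levels sum to at least $k$, they dominate one of at most $(k+1)^r$ nonnegative integer vectors with sum $k$. Each such vector is dominated with probability $2^{-k}$. The row is thus kept with probability at most $(2n)^n(\ell+1)^n2^{nb+1}q_\Tab$.
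\end{proof}

Now let a query with output $J$ be given. Let
\[
P=\{x\in[0,\ell]^V: x(e)\ge\ell_e\text{ for all }e\in E\},\qquad\Gamma=P\cap\mathbb{Z}^V .
\]
We have $1\le|\Gamma|\le M$, and rounding up a point of $P$ gives a point of $\Gamma$. For $t\in J$ and $x\in\Gamma$ define
\begin{align*}
D_B(t,x)&=\bigl|\{t'\in J:\ t'_B=t_B,\ \ h_{n+v}(t'_v)\ge x_v-a\text{ for all }v\notin B\}\bigr|,\\
\hat\Phi_t(x)&=x(V)+\log\max_{B\subseteq V}D_B(t,x).
\end{align*}
The second quantity is finite because $D_V(t,x)=1$. Put $\Psi_t(x)=\Phi_t(x)+\sum_v\theta^vx_v$ and $\hat\Psi_t(x)=\hat\Phi_t(x)+\sum_v\theta^vx_v$.

\begin{defn}
Order $\Gamma$ by the value of $\hat\Psi_t$, breaking ties lexicographically. A point $x\in\Gamma$ is an \emph{anchor} of $t$ if it precedes every other point of $\Gamma$ within distance $\rho$ of it.
\end{defn}

The anchors depend on $h_{n+1},\dots,h_{2n}$ and not on $h_1,\dots,h_n$. Our estimate is
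\begin{equation}\label{eq:Z}
Z=\sum_{t\in J}\ \sum_{x\text{ an anchor of }t}I_b(t,x).
\end{equation}
Although this formula refers to the full output, Alg.~\ref{alg:estimate} evaluates it on the sample.

\begin{algorithm}[ht]
\DontPrintSemicolon
$J'\leftarrow$ the output of the query on the sampled tables; $Z\leftarrow0$\;
\For{$t\in J'$ and $x\in\Gamma$ with $I_b(t,x)\ne0$}{
evaluate $\hat\Psi_t(x')$ for all $x'\in\Gamma$ with $\|x'-x\|\le\rho$, using $J'$ in place of $J$\;
\lIf{$x$ is the first of these points}{$Z\leftarrow Z+I_b(t,x)$}
}
\Return $Z$\;
\caption{$\mathtt{EstimateCardinality}$}\label{alg:estimate}
\end{algorithm}

\begin{lemma}
Alg.~\ref{alg:estimate} returns the value in~\eqref{eq:Z}.
\end{lemma}
\begin{proof}
Let $t\in J$, $I_b(t,x)\neq0$, and $\|x'-x\|\le\rho$. Let $t'$ be a tuple counted by $D_B(t,x')$. For $v\in B$ we have $h_v(t'_v)=h_v(t_v)\ge x_v-b$. For $v\notin B$ we have $h_{n+v}(t'_v)\ge x'_v-a\ge x_v-b$. On each atom $e$ these levels come from distinct functions and sum to at least $x(e)-nb\ge\ell_e-nb$. So all rows of $t'$ are kept, and $t'\in J'$. The case $B=V$ gives $t\in J'$. Hence the algorithm examines every nonzero term of~\eqref{eq:Z} and evaluates $\hat\Psi_t$ correctly.
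\end{proof}

\subsection{The error of the estimate}
Call $t\in J$ \emph{typical} if $|\hat\Phi_t(x)-\Phi_t(x)|\le\tau$ for all $x\in\Gamma$.

\begin{lemma}\label{lem:typical}
The expected number of tuples that are not typical is at most $3\cdot2^nM\eta\,|J|$.
\end{lemma}
\begin{proof}
Fix $x\in\Gamma$ and $B\subseteq V$. We have $\E D_B(t,x)\le\deg_B(t)\,2^{na-x(V\setminus B)}$. So for each $t$, except with probability $\eta$,
\begin{equation}\label{eq:up}
x(V)+\log D_B(t,x)\le\Phi_t(x)+na+\log(1/\eta)\le\Phi_t(x)+\tau .
\end{equation}

For the other direction, take an assignment $z$ to $B$ that occurs in $J$, with degree $\Lambda$. Let $S_z$ be the set of $t\in J$ such that $t_B=z$ and $B$ attains the maximum in $\Phi_t(x)$. Discard the sets with $|S_z|<\eta\Lambda$. Together they contain at most $\eta|J|$ tuples.

Consider a remaining set $S_z$. Because $B$ attains the maximum, every $t\in S_z$ satisfies
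\[
2^{x(A)}\deg_{A\cup B}(t)\le\Lambda\qquad\text{for all }A\subseteq V\setminus B .
\]
Apply Lemma~\ref{lem:var} to $S_z$ over the variables $V\setminus B$, with the level functions $h_{n+v}$, with $k=a$, and with the restriction of $x$ as the vector of every tuple. The resulting sum $Y$ has mean $|S_z|$ and variance at most $2^{n-a}|S_z|^2/\eta$. By Chebyshev's inequality, $Y\ge|S_z|/2\ge\eta\Lambda/2$ except with probability $2^{n+2-a}/\eta\le\eta$. For $t\in S_z$ we have $Y\le2^{x(V\setminus B)}D_B(t,x)$, and so
\begin{equation}\label{eq:low}
\hat\Phi_t(x)\ge x(B)+\log(\eta\Lambda/2)\ge\Phi_t(x)-\tau .
\end{equation}
For this pair $(x,B)$, the expected number of tuples that are discarded or violate~\eqref{eq:up} or~\eqref{eq:low} is at most $3\eta|J|$. A tuple that is not lost for any of the at most $2^nM$ pairs is typical.
\end{proof}

\begin{lemma}\label{lem:sharp}
For each $t\in J$ there is a minimizer $x^*$ of $\Phi_t$ on $P$ such that $\Psi_t(x)\ge\Psi_t(x^*)+\gamma\|x-x^*\|$ for all $x\in P$.
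\end{lemma}
\begin{proof}
Let $m=|V|$. Let $(z^*,x^*)$ be the lexicographically least point of the polyhedron $\{(z,x):x\in P,\ z\ge\Phi_t(x)\}$ in $\mathbb{R}^{m+1}$. Then $z^*=\Phi_t(x^*)=\min_P\Phi_t$.

The cone of feasible directions at this point is defined by inequalities with coefficients in $\{0,\pm1\}$. In each of its nonzero vectors the first nonzero entry is positive. So the cone is pointed and is generated by its extreme rays. By Cramer's rule each extreme ray contains an integer vector $(y_0,\dots,y_m)\neq0$ whose entries are $m\times m$ minors up to sign, and hence $\|y\|\le n!$. If $y_j$ is the first nonzero entry, then
\[
\sum_{i=0}^m\theta^iy_i\ge\theta^j\Bigl(1-\frac{n!\,\theta}{1-\theta}\Bigr)=\frac{\theta^j}2\ge\gamma\,n!\ge\gamma\|y\| .
\]
By the triangle inequality, $\sum_i\theta^iy_i\ge\gamma\|y\|$ holds on the whole cone. Apply this to $(\Phi_t(x)-z^*,\,x-x^*)$.
\end{proof}

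\begin{lemma}\label{lem:anchor}
A typical tuple $t$ has exactly one anchor $x^t$, and $\Phi_t(x^t)\le\min_P\Phi_t+n\rho$.
\end{lemma}
\begin{proof}
The first point of $\Gamma$ in the order is an anchor. Let $x^*$ be as in Lemma~\ref{lem:sharp}, and take $x\in\Gamma$ with $\|x-x^*\|>\rho/2$. Let $y$ be the point of the segment from $x$ to $x^*$ at distance $\rho/2$ from $x$. By convexity and Lemma~\ref{lem:sharp},
\[
\Psi_t(y)\le\Psi_t(x)-\gamma\rho/2\le\Psi_t(x)-(2\tau+n+2).
\]
Round $y$ up to $y'\in\Gamma$. The function $\Psi_t$ is $(n+1)$-Lipschitz, so $\Psi_t(y')<\Psi_t(x)-2\tau$. As $t$ is typical, $\hat\Psi_t(y')<\hat\Psi_t(x)$. Since $\|y'-x\|\le\rho$, the point $x$ is not an anchor.

All anchors therefore lie within $\rho/2$ of $x^*$. Any two are within $\rho$ of each other, so they coincide. The last claim holds because $\Phi_t$ is $n$-Lipschitz.
\end{proof}

\begin{thm}\label{thm:upper}
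For every query with output $J$ and every finite set of tuples $J^+\supseteq J$,
\[
\E\bigl|Z-|J|\bigr|\le\eps|J^+|+2\,|J\cap H_q(J^+)| .
\]
\end{thm}
\begin{proof}
Condition on $h_{n+1},\dots,h_{2n}$. Split $J$ into the set $J_0$ of tuples that are not typical, the set $J_1$ of typical tuples that are $q$-visible in $J^+$, and the remainder $J_2$. Let $Z_0,Z_1,Z_2$ be their contributions to~\eqref{eq:Z}. Each term $I_b(t,x)$ is nonnegative with conditional mean 1.

A tuple has at most $M$ anchors, so the conditional mean of $\bigl|Z_0-|J_0|\bigr|$ is at most $2M|J_0|$. By Lemma~\ref{lem:typical}, its unconditional mean is at most $6\cdot2^nM^2\eta|J|\le\eps|J|/2$.

A tuple of $J_2$ has one anchor, so the conditional mean of $\bigl|Z_2-|J_2|\bigr|$ is at most $2|J_2|\le2|J\cap H_q(J^+)|$.

For $t\in J_1$, take a vector witnessing its visibility and truncate the coordinates at $\ell$. The result lies in $P$. Degrees in $J$ are at most degrees in $J^+$, so $\min_P\Phi_t\le\log|J^+|$. By Lemma~\ref{lem:anchor}, the anchors of the tuples in $J_1$ satisfy the hypothesis of Lemma~\ref{lem:var} with $\Lambda=2^{n\rho}|J^+|$. Thus $Z_1$ has conditional mean $|J_1|$ and conditional variance at most $2^{n+n\rho-b}|J^+|^2\le(\eps|J^+|/2)^2$. Adding the three errors completes the proof.
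\end{proof}

\subsection{One sample for all queries}
The term $2|H|$ in Thm.~\ref{thm:upper} is the same as the one in Corol.~\ref{cor:opt}. Together they give our main result.

\begin{thm}\label{thm:main}
For every $n$ there is a constant $K$ with the following property. Let $0<\eps<1/2$, let $\ell\ge1$ be an integer, and let $q_\Tab\in[2^{-\ell},1]$ be a rate for each table. There is a sampling rule, independent of the data and of the queries, that keeps each row of $\Tab$ with probability at most $q_\Tab(\ell/\eps)^K$, and from whose samples Alg.~\ref{alg:estimate} achieves
\[
\E\bigl|Z-|J|\bigr|\le\OPT_q(J)+\eps|J|
\]
on every database and every query of size at most $n$.
\end{thm}
\begin{proof}
Let $\beta=\eps/3$. Run the construction with accuracy $\beta$ and rates $\min\{1,C_\beta q_\Tab\}$. Capping the rates at 1 does not affect visibility. Thm.~\ref{thm:upper} with $J^+=J$, followed by Corol.~\ref{cor:opt}, bounds the expected error by $\beta|J|+2|H_{C_\beta q}(J)|\le\OPT_q(J)+3\beta|J|$. The bound on the sample follows from Lemma~\ref{lem:size} and $C_\beta=\eps^{-O_n(1)}$.
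\end{proof}

The VC-dimension turns this into a simultaneous guarantee. For the select-join classes of~\cite{RACZU}, the parameter $d$ below is bounded in terms of the numbers of tables, columns, and clauses.

\begin{corol}
Let the tables have at most $N$ rows each. Consider a class of queries with $F$ shapes, such that for each shape the outputs form a range space of VC-dimension at most $d$ on the product of the tables. Draw $k\ge18\ln\bigl(F(N^n+1)^d/\delta\bigr)$ independent samples as in Thm.~\ref{thm:main}. With probability at least $1-\delta$, for every query in the class, the median of the $k$ estimates is within $3\,(\OPT_q(J)+\eps|J|)$ of $|J|$.
\end{corol}
\begin{proof}
By~\eqref{eq:Z}, an estimate depends on the query only through its shape and output. By Sauer's lemma~\cite{Sauer}, a range space of VC-dimension $d$ on $m$ points has at most $(m+1)^d$ ranges, so there are at most $F(N^n+1)^d$ cases. In each case one estimate violates the bound with probability at most $1/3$. By Hoeffding's inequality the median does so with probability at most $e^{-k/18}$.
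\end{proof}

Practical schemes often favor some rows, for instance those with frequent keys. Our rule remains the right way to coordinate them.

\begin{corol}\label{cor:strata}
Divide each table into at most $k$ strata by any rule, which may inspect the data, and give each stratum its own rate in $[2^{-\ell},1]$. Let the competing scheme use one random set for each atom and stratum, with a joint law invariant under renaming. Then Thm.~\ref{thm:main} holds with the factor $(k\ell/\eps)^{O_n(1)}$.
\end{corol}
\begin{proof}
The strata split $J$ into at most $k^n$ outputs $J_i$, each with its own rate vector $q^i$. Let $\beta=\eps/3$, $C=C_{\beta/k^n}$, and $H=\bigcup_iH_{Cq^i}(J_i)$. By Thm.~\ref{thm:hidden} and a union bound, no tuple of $H$ survives, except with probability $\beta$. As in Corol.~\ref{cor:opt}, the competitor has expected error at least $2|H|-2\beta|J|$. We sample each stratum as a separate table, with accuracy $\beta$ and rate multiplied by $C$, and add the estimates for the $J_i$. By Thm.~\ref{thm:upper} our expected error is at most $\beta|J|+2|H|$.
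\end{proof}

Finally, some power of $\ell$, with an exponent that grows with $n$, is the unavoidable price of serving all queries with one sample.

\begin{lemma}\label{lem:price}
For $r\ge2$ and all large $\ell$ there are a database, rates $q_\Tab\ge2^{-\ell}$, and queries of size at most $r+1$ with $\OPT_q(J)\le|J|/32$, for which the following holds. If a single oblivious scheme with rates $\Lambda q$ admits weighting estimators with expected error at most $|J|/2$ for all these queries, then $\Lambda=\Omega_r((\ell/\log\ell)^{r-1})$.
\end{lemma}
\begin{proof}
Let $T=2^{\ell+10}$. A table $R$ on the variables $1,\dots,r$ has the rows $(i,\dots,i)$ for $1\le i\le T$, and rate $2^{-\ell}$. For each variable $v$ and $0\le j\le\ell$, a table $S_{v,j}$ on $v$ has the rows $1,\dots,T$, and rate $2^{-j}$. For $x\in\mathbb{N}^r$ with sum $\ell$, consider the join of $R,S_{1,x_1},\dots,S_{r,x_r}$. Attribute hashing with the vector $x$ estimates its cardinality $T$ with standard deviation at most $T/32$.

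Let $W_R$ and $W_{v,j}$ be the sets of the single scheme. Put $Q_x=W_R\cap\prod_vW_{v,x_v}$ if every $W_{v,x_v}$ has density at most $4r\Lambda2^{-x_v}$ in $G_v$, and $Q_x=\emptyset$ otherwise. Some output tuple survives with probability at least $1/2$, so $Q_x$ contains one with probability at least $1/4$. By obliviousness, the expected density of $Q_x$ in $G$ is at least $1/(4T)=2^{-\ell-12}$. On the other hand, $Q_x\cap Q_{x'}$ always has density at most $(4r\Lambda)^r2^{-\ell-\|x-x'\|}$.

We may assume $\Lambda\le\ell^r$. Choose $k=\Theta_r((\ell/\log\ell)^{r-1})$ vectors at pairwise distance at least $D=\Theta_r(\log\ell)$, with $k(4r\Lambda)^r2^{-D}\le2^{-13}$. Their sets $Q_x$ all lie in $W_R$, and inclusion-exclusion gives $\Lambda2^{-\ell}\ge k\,2^{-\ell-13}$.
\end{proof}

\section{Comparison with Other Synopses}\label{sec:synopses}
Histograms, sketches, and learned models of a table are not oblivious samples. In this section we show that hidden tuples obstruct them as well. We fix a shape whose atoms refer to distinct tables. A \emph{synopsis scheme} maps the table of each atom $e$ to a string of $s_e\ge1$ bits. The map is arbitrary. It may depend on the whole table, on the shape, and on randomness shared by all tables. An arbitrary estimator then receives the strings, the randomness, and the filter.

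\subsection{Arbitrary Synopses}
We give each domain the structure of an abelian group. The next definition determines how many payload bits our argument needs.

\begin{defn}
A set $J\subseteq G$ is \emph{$\kappa$-laminar} if, for each atom $e$ and key $z$, the set $\{t\in J:t_e=z\}$ can be partitioned into at most $\kappa$ \emph{pieces}, in such a way that any two pieces, from any atoms and keys, are nested or disjoint.
\end{defn}

Taking singletons as pieces shows that every $J$ is $\kappa$-laminar for $\kappa=\max_{e,t}\deg_e(t)$.

\begin{thm}\label{thm:synopsis}
Let $J\subseteq G$ be nonempty and $\kappa$-laminar, and let $L\ge2(\kappa+\log(n|J|)+8)$. For each $e$, let $A_e$ be a subgroup of $G_e$ containing $\{t_e:t\in J\}$, and let $N_e\le|G_e|$ be a positive multiple of $|A_e|$. Consider the databases in which the table of $e$ has $N_e$ rows with $L$-bit payloads. Suppose that, on each such database and each filter whose output is a translate of a subset of $J$, a synopsis scheme has error at most $\eps|J|$ with probability at least $2/3$. Then, with $q_e=s_e/(LN_e)$ and $C=6\,C_{1/6}$,
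\[
|H_{Cq}(J)|\le2\eps|J| .
\]
\end{thm}

The choice $A_e=G_e$ is available for every $J$. The number $q_e$ is the ratio of the size of the synopsis to the size of the payloads. Thm.~\ref{thm:upper}, with $J^+$ a translate of $J$, then shows that our sample answers the same queries with error $O(\eps|J|)$ while keeping a fraction $q_e(\ell/\eps)^{O_n(1)}$ of the rows.

The proof uses the following form of the partition lemma of~\cite{GPW}. We include the short argument.

\begin{lemma}\label{lem:cells}
Let $X=(X_i)_{i\in I}$ be uniform on $(\{0,1\}^L)^I$, and consider a function of $X$ with $s\ge1$ output bits. The space can be partitioned into cells on which the function is constant, each with a set $F\subseteq I$, so that:
\begin{enumerate}
\item $X_F$ is constant on the cell;
\item on the cell, for each $S\subseteq I\setminus F$, every value of $X_S$ has probability at most $2^{-|S|L/2}$;
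\item the set $F$ of the cell containing $X$ satisfies $\E|F|\le6s/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a fiber $R_0$ of the function and start with $R=R_0$. While $R\neq\emptyset$, choose a maximal $F$ for which some value of $X_F$ has probability at least $2^{-|F|L/2}$ in $R$. (The empty set qualifies.) Remove the elements with that value as a cell. Maximality gives the second property.

The cell has at least $2^{-|F|L/2}|R|$ and at most $2^{(|I|-|F|)L}$ elements. Hence
\[
|F|L/2\le\bigl(|I|L-\log|R_0|\bigr)+\log(|R_0|/|R|).
\]
The mean of the first term is the entropy of the function, which is at most $s$. The mean of the second is at most $\int_0^1\log(1/y)\,dy<2$. So $\E|F|\le2(s+2)/L\le6s/L$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:synopsis}]
Let $H=H_{Cq}(J)$ and suppose that $|H|>2\eps|J|$.

\emph{The input.} Let $k_e=N_e/|A_e|$. For every $e$ and every coset $Q$ of $A_e$, independently draw a table $\Tab_{e,Q}$. Its keys are the elements of $Q$ and of $k_e-1$ other cosets, chosen uniformly without replacement. Its payloads are uniform. Draw an independent uniform $\sigma\in G$. The database consists of the tables $\Tab_{e,\sigma_e+A_e}$.

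A piece $p$ of the atom $e$ and key $z$ corresponds to the row with key $z+\sigma_e$. Let $X_p$ be the payload of that row. Draw independent uniform vectors $r_p\in\{0,1\}^L$ and a uniform bit $\zeta$. Working modulo 2, let
\[
Y_p=\langle r_p,X_p\rangle,\qquad c_t=\zeta+\sum_{p\ni t}Y_p\quad(t\in H).
\]
The filter is specified by $\sigma$, $(r_p)$, and $(c_t)$. It accepts a choice of rows if their keys form $t+\sigma$ for some $t\in H$ and their payloads satisfy $\sum_{p\ni t}\langle r_p,X_p\rangle=c_t$. The output is $H+\sigma$ if $\zeta=0$ and is empty if $\zeta=1$. Comparing the estimate with $|H|/2$ therefore recovers $\zeta$ with probability at least $2/3$. Fix the randomness of the scheme and of the estimator so that this remains true.

\emph{The induced sampling scheme.} For each possible key set, apply Lemma~\ref{lem:cells} to the synopsis as a function of the payloads. Each table $\Tab$ obtains a cell and a set $F(\Tab)$ of \emph{fixed} rows, which we identify with their keys. Let
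\[
W_e=\bigcup_Q\bigl(F(\Tab_{e,Q})\cap Q\bigr).
\]
If $Q$ is a uniform coset, then given the table $\Tab_{e,Q}$ it is uniform among the $k_e$ cosets of that table. Hence
\[
\frac{\E|W_e|}{|G_e|}=\frac{\E|F(\Tab_{e,Q})\cap Q|}{|A_e|}\le\frac{6s_e}{Lk_e|A_e|}=6q_e .
\]
The sets $W_e$ are independent of $\sigma$. By Thm.~\ref{thm:hidden}, with probability at least $5/6$ every tuple of $H+\sigma$ has a row that is not fixed. Condition on $\sigma$ and on key sets and cells of the database for which this holds. The synopses are now determined, and the payloads of different tables are independent and uniform on their cells.

\emph{The bit $\zeta$ stays hidden.} Call a piece \emph{free} if its row is not fixed. Let $S$ be a nonempty set of free pieces that belong to exactly $j$ rows, and let $X'$ be an independent copy of the conditioned payloads $X$. Then
\[
\E_r\Bigl(\E_X(-1)^{\sum_{p\in S}Y_p}\Bigr)^2=\Pr[X\text{ and }X'\text{ agree on these rows}]\le2^{-jL/2}.
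\]
At most $n|J|$ rows have pieces, and each has at most $\kappa$. The sum over all such $S$ is therefore at most $(1+2^{\kappa-L/2})^{n|J|}-1<1/100$. By Parseval's identity and the Cauchy--Schwarz inequality, the bits $Y_p$ of the free pieces are within total variation distance $1/20$ of uniform, on average over $r$. The other bits are determined by $r$ and the conditioning.

The free pieces cover $H$. By laminarity, some pairwise disjoint free pieces cover $H$, and flipping their bits flips every $c_t$. If the free bits were exactly uniform, the filter would thus be independent of $\zeta$. So $\zeta$ is recovered with probability at most $\frac16+\frac56(\frac12+\frac1{20})<\frac23$, a contradiction.
\end{proof}

\subsection{Outputs with Bounded Degrees}
We finish with an explicit bound, for which payloads of logarithmic length suffice. A \emph{degree profile} is a family of powers of two $(\Delta_B)_{B\subseteq V}$, nonincreasing in $B$, with $\Delta_V=1$. Write $T=\Delta_\emptyset$. An output \emph{obeys} the profile if $\deg_B(t)\le\Delta_B$ for all $t$ and $B$.

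For a probability vector $w$ on $E$, let $c_v=\sum_{e\ni v}w_e$. Number the $m=|V|$ variables so that $c_1\ge\dots\ge c_m$, and put $c_{m+1}=0$ and $B_i=\{1,\dots,i\}$. Given table sizes $N_e$, define
\[
s^*=\max_w\ \prod_{e\in E}N_e^{w_e}\ \prod_{i=1}^m\Bigl(\frac{\Delta_{B_i}}{T}\Bigr)^{c_i-c_{i+1}} .
\]

\begin{thm}\label{thm:profile}
Fix $0<\eps<1/2$, a shape, and a degree profile. Let the table sizes $N_e$ be positive multiples of $T$, and let $N=\max_eN_e\ge2$. Let key values have $\lceil2\log N\rceil$ bits and payloads $L\ge2\log(nN)+18$ bits. Consider synopsis schemes that have error at most $\eps T$, with probability at least $2/3$, for each database and filter whose output obeys the profile. The least possible value of $\max_es_e$ is at least $\Omega_n(Ls^*)$ and at most $Ls^*(\eps^{-1}\log N)^{O_n(1)}$. The sample of Alg.~\ref{alg:sample} attains the upper bound.
\end{thm}
\begin{proof}
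\emph{Upper bound.} Taking $w$ concentrated on one atom shows $s^*\ge1$. Pad the output to a set $J^+$ of exactly $T$ tuples, using new values for each added tuple. Then $J^+$ obeys the profile. Let $\eps'=\eps/18$ and $\lambda=\log(4^n/\eps')$. By Lemma~\ref{lem:sub}, applied to a uniform tuple of $J^+$, the function $u=f_t+\lambda\phi$ is submodular for all but $\eps'T$ tuples $t\in J^+$. Here $f_t$ is computed in $J^+$.

For such a tuple $u(B)\ge\log(T/\Delta_B)$. By Thm.~\ref{thm:edmonds} and the definition of $s^*$, for every $w$ some $x$ in the base polytope of $u$ satisfies
\[
\sum_ew_e\,x(e)=\sum_ic_ix_i\ge\sum_i(c_i-c_{i+1})\log\frac{T}{\Delta_{B_i}}\ge\sum_ew_e\log\frac{N_e}{s^*} .
\]
By the minimax theorem, a single $x$ in the base polytope has $x(e)\ge\log(N_e/s^*)$ for all $e$. Also $x(B)\le f_t(B)+n\lambda|B|$. By Lemma~\ref{lem:round}, $t$ is visible at the rates $q_e=\min\{1,2^{n^2\lambda}s^*/N_e\}$.

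Thm.~\ref{thm:upper}, with these rates and accuracy $\eps'$, gives expected error at most $3\eps'T=\eps T/6$. We abandon a sample that exceeds $6n$ times the bound on its expected size given by Lemma~\ref{lem:size}. By Markov's inequality the total failure probability is at most $1/3$. Each stored row takes $O_n(L)$ bits.

\emph{Lower bound.} Take the maximizing $w$ and its numbering, and let $k_i=\Delta_{B_{i-1}}/\Delta_{B_i}$, with $B_0=\emptyset$. Use the domains $G_i=\mathbb{Z}_{k_1}\times\dots\times\mathbb{Z}_{k_i}\times\mathbb{Z}_N$, each of size at most $N^2$. For every $z\in\mathbb{Z}_{k_1}\times\dots\times\mathbb{Z}_{k_m}$, let $J$ contain the tuple whose $i$th value is $(z_1,\dots,z_i,0)$.

The set $J$ is a group of order $T$. For nonempty $B$, two tuples agree on $B$ exactly when their vectors $z$ agree on the first $i=\max B$ coordinates. So $\deg_B(t)=\Delta_{B_i}\le\Delta_B$, and all translates of subsets of $J$ obey the profile. The same description shows that $J$ is $1$-laminar. Let $A_e$ be the projection of $J$ on $e$. Its order divides $T$ and hence $N_e$.

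Suppose that all synopses have at most $s$ bits. Since $\eps<1/2$, Thm.~\ref{thm:synopsis} gives a tuple that is visible at the rates $Cs/(LN_e)$. Its witness $x$ satisfies
\[
\sum_ew_e\log\frac{LN_e}{Cs}\le\sum_ic_ix_i=\sum_i(c_i-c_{i+1})\,x(B_i)\le\sum_i(c_i-c_{i+1})\log\frac{T}{\Delta_{B_i}} .
\]
This says that $s\ge Ls^*/C$.
\end{proof}

As a check, take the triangle query on tables of $N$ rows, with degree bound $\Delta_1$ on single variables and $\Delta_2$ on pairs. Up to symmetry, the maximum is attained at $w=(1,0,0)$, $(\frac12,\frac12,0)$, or $(\frac13,\frac13,\frac13)$. Thus
\[
s^*=N\max\Bigl\{\frac{\Delta_2}{T},\ \frac{\sqrt{\Delta_1}}{T},\ \frac1{T^{2/3}}\Bigr\},
\]
and these are the three terms in the bound of Kallaugher and Price~\cite{KP}.

\section{Conclusions}
We have shown that the sampling rates a select-join query needs are determined, up to polylogarithmic factors, by the degrees of its output tuples. A single sample per table, defined by a product of hash values, attains these rates for every query of bounded size. Knowing the join columns, the predicates, and the skew in advance therefore saves an oblivious scheme at most a polylogarithmic factor at fixed accuracy. Lemma~\ref{lem:price} shows that it can save some such factor.

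The results are asymptotic, and we report no experiments. Our proof gives $K=2^{O(n^2\log n)}$ in Thm.~\ref{thm:main}, while Lemma~\ref{lem:price} requires only an exponent linear in $n$. The large value comes from the constant $\gamma$ in Lemma~\ref{lem:sharp}, and reducing it is the main step toward a practical estimator. The bounds for arbitrary synopses use filters with long descriptions, and for general outputs they also use long payloads. It remains open whether they hold for short SQL predicates. Thm.~\ref{thm:main} needs neither assumption, since it compares the two errors on the given database and the given query.

\end{document}
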